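# Clipped Matrix Completion: Exact Recovery without a Dual Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

Teshima, Xu, Sato, and Sugiyama showed that trace-norm minimization can recover a low-rank matrix exactly from a random sample of its clipped entries. Their proof builds a dual certificate by a nonlinear golfing scheme and uses three Bernstein inequalities. In this paper, we give a short, elementary proof that needs no certificate, no sample splitting, and no matrix concentration inequality. We show that a failure of recovery forces a single empirical process to be large, and we bound the moments of that process by symmetrization, contraction, and a count of pairings. Every step is proved here. The argument gives the original theorem in full, including its version with explicit constants. It also removes two of the four conditions on the clipping and one logarithmic factor from the sampling rate.

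## 1 Introduction

*Clipping* replaces every value above a threshold by the threshold itself. A clipped measurement therefore gives only a lower bound, and which measurements are affected depends on the unknown data. In this paper, we give a simple explanation of why a low-rank matrix can still be recovered exactly.

### 1.1 The problem: clipped matrix completion (CMC)

Fix a matrix $M\in\mathbb R^{n_1\times n_2}$ of rank $r\ge1$ and a threshold $C\in\mathbb R$. A random set $\Omega$ contains each index $a=(i,j)$ independently with probability $p$, and $\min\{M_a,C\}$ is revealed for $a\in\Omega$. Teshima et al. (2018) estimate $M$ by solving

$$
\min_X\ \|X\|_{\rm tr}\quad\text{s.t.}\quad
\begin{cases}
X_a=M_a & \text{if } a\in\Omega,\ M_a<C,\\
X_a\ge C & \text{if } a\in\Omega,\ M_a\ge C.
\end{cases}
\tag{1}
$$

We say that *recovery fails* if $M$ is not the unique solution of Eq. (1). The main theorem of Teshima et al. bounds the probability of failure.

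**Difficulties in the existing proof.** Most of the length of their proof has two sources.

1. An approximate dual certificate is built from logarithmically many independent batches of observations. Each round must be controlled in three different norms.
2. The certificate alone does not imply recovery. A fourth estimate must show that sampling is well conditioned on the tangent space at $M$.

### 1.2 Our contribution and approach

**1) We give a direct proof of exact recovery (Appendix A).** Consider a suitably normalized perturbation of $M$ that does not increase the trace-norm. We show that it violates the constraints of the fully observed problem by a definite total amount. If recovery fails, some such perturbation has no violation on $\Omega$.

The total violation is a sum of Lipschitz functions of single entries. Symmetrization and contraction therefore control its sampling error, for all these perturbations at once, by two norms of one random sign matrix. A single counting argument bounds both norms.

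**2) We obtain a stronger guarantee (Section 2 and Appendices B and C).** Two of the four original measures of information loss are not needed. For the other two, it is enough that their sum be less than one. The sampling rate has one logarithm instead of two. The original explicit constants and the extension to floor effects also follow.

### 1.3 Additional notation

Put $N=n_1n_2$, $d=n_1+n_2$, and $n=\max(n_1,n_2)$. The letters $a,b$ range over the $N$ matrix indices, $E_a$ is the matrix unit at $a$, and $\omega_a$ is the indicator of $a\in\Omega$. We write $\langle X,Y\rangle=\sum_aX_aY_a$ and $\|X\|_\infty=\max_a|X_a|$. The subscripts tr, op, and F mark the trace, operator, and Frobenius norms. Logarithms are natural unless a base is shown.

## 2 Exact recovery for the CMC problem

In this section, we recall the quantities in the guarantee and state what we prove.

### 2.1 Definitions and intuition

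Let $M=U\Sigma V^\top$ be a skinny singular value decomposition. The first definition measures how evenly the singular vectors are spread over the coordinates.

**Def. 1 (Coherence).** Let

$$
\mu_0=\max\Big\{\frac{n_1}{r}\max_i\|U_{i,\cdot}\|^2,\ \frac{n_2}{r}\max_j\|V_{j,\cdot}\|^2\Big\},
\qquad
\mu_1=\sqrt{\frac Nr}\,\|UV^\top\|_\infty .
$$

We use the abbreviations

$$
\kappa=\frac{\mu_0rd}{N},\qquad \gamma=\|UV^\top\|_\infty,\qquad \sigma=\sqrt\kappa+\gamma\sqrt n .
$$

**Def. 2 (Tangent space).** Let $T=\{UA^\top+BV^\top: A\in\mathbb R^{n_2\times r},\ B\in\mathbb R^{n_1\times r}\}$. The orthogonal projections onto $T^\perp$ and $T$ are

$$
\mathcal P_{T^\perp}X=(I-UU^\top)X(I-VV^\top),\qquad \mathcal P_TX=X-\mathcal P_{T^\perp}X .
$$

The next definition measures how much of $T$ is hidden by clipping.

**Def. 3 (Information loss; Teshima et al., 2018).** Define $\mathcal P^*$ entrywise by

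$$
(\mathcal P^*Z)_a=\begin{cases}Z_a&\text{if }M_a<C,\\ \max\{Z_a,0\}&\text{if }M_a=C,\\ 0&\text{if }M_a>C.\end{cases}
$$

With suprema over $Z\in T\setminus\{0\}$, let

$$
\rho_\infty=\sup\frac{\|\mathcal P_T\mathcal P^*Z-Z\|_\infty}{\|Z\|_\infty},\quad
\rho_{\rm op}=\sqrt r\mu_1\sup\frac{\|\mathcal P^*Z-Z\|_{\rm op}}{\|Z\|_{\rm op}},\quad
\rho_{\rm F}=\sup\frac{\|\mathcal P_T\mathcal P^*Z-Z\|_{\rm F}}{\|Z\|_{\rm F}} .
$$

Also let $\nu_{\mathcal B}=\|\mathcal P_T\mathcal P_{\mathcal B}\mathcal P_T-\mathcal P_T\|_{\rm op}$, where $\mathcal P_{\mathcal B}$ sets the entries with $M_a\ge C$ to zero.

Teshima et al. restrict each supremum to a ball. This gives the same values, because $\mathcal P^*$ is positively homogeneous. They also generate $\Omega$ as a union of independent batches, and that union has exactly the law used here.

### 2.2 The theorems

The following is Theorem 1 of Teshima et al. (2018), with specific choices of $f$ and $\delta$.

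**Theorem 1 (Exact recovery for CMC).** *Let $n_1,n_2\ge2$. Suppose that $\rho_{\rm F},\rho_\infty,\nu_{\mathcal B}<\frac12$ and $\rho_{\rm op}<\frac14$, and put*

$$
c_\rho=\max\Big\{\frac{24}{(1/2-\rho_{\rm F})^2},\frac{8}{(1/4-\rho_{\rm op})^2},\frac{8}{(1/2-\rho_\infty)^2},\frac{8}{(1/2-\nu_{\mathcal B})^2}\Big\}.
$$

*If $p\ge\min\{1,\ c_\rho\max(\mu_1^2,\mu_0)\,r f\}$, then recovery fails with probability at most $\delta$, where*

$$
f=\frac{18\,d\log N}{N},\qquad \delta=\frac{e}{N^2}.
$$

The original statement has $f=O(d\log^2N/N)$ and $\delta=O(\log N/d^2)$. Since $d\le N$, the values above meet both requirements. We derive Theorem 1 from the following bound.

**Theorem 2 (Failure probability).** *Suppose that $\Delta:=1-\rho_\infty-\rho_{\rm op}>0$. Then*

$$
\mathbb P(\text{recovery fails})\le eN\exp\Big(-\frac{p\Delta^2}{12\sigma^2}\Big).
\tag{2}
$$

*If $p=1$, the probability is zero.*

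Both theorems are proved in Appendix A. Appendix B shows that Eq. (2) also implies the detailed form of the original guarantee, for every value of its confidence parameter.

## 3 Related work

In this section, we compare the proof with earlier ones and identify the ideas it borrows. Table 1 summarizes the comparison.

### 3.1 Proofs of exact matrix completion

**Golfing.** Candès and Recht (2009) introduced dual certificates to matrix completion, and Candès and Tao (2010) analyzed them by trace moments. The golfing scheme of Gross (2011) led to the much shorter proof of Recht (2011). It remains the textbook route (Bandeira et al., 2026). Teshima et al. (2018) adapted it to clipping, and we know of no other proof of their theorem. The elementary estimates in Eqs. (3) and (4) below also appear in their paper.

**Sharper rates.** Without clipping, Chen (2015) removed the dependence on $\mu_1$, and Ding and Chen (2020) reduced the second logarithm. Hariri (2026) and Yan et al. (2026) reached a single logarithm under a bound on $\mu_0$ alone. All of these proofs construct a certificate.

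When every entry is below $C$, we have $\Delta=1$. Theorem 2 then gives Recht's rate in the Bernoulli model with one logarithm removed. It keeps the parameter $\mu_1$, as the theorem of Teshima et al. does, so it does not imply the sharper results just mentioned.

**Table 1.** Ingredients of exact recovery proofs.

| Proof | Clipping | Certificate | Separate conditioning bound on $T$ | Probabilistic tools |
|---|---|---|---|---|
| Recht (2011) | No | Golfing | Yes | Matrix and scalar Bernstein |
| Teshima et al. (2018) | Yes | Nonlinear golfing | Yes | Matrix, vector, and scalar Bernstein |
| Hariri (2026) | No | Neumann sum | Yes | Trace moments of high-degree polynomials |
| Yan et al. (2026) | No | U-statistics | Yes | Matrix Chernoff and Rosenthal |
| This paper | Yes | None | No | Symmetrization, contraction, pairings |

### 3.2 Empirical process methods

**Subspace embeddings.** The closest idea comes from sampling coordinates of subspaces of $\ell_1$ (Talagrand, 1990), especially the elementary treatment by Cohen and Peng (2015, Section 8). There one symmetrizes, removes absolute values by contraction, projects the random signs onto the subspace, and bounds the largest coordinate. We treat the component in $T$ in this way.

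**Error bounds for completion.** Combining symmetrization and contraction with trace-norm duality is standard for approximate recovery (Negahban and Wainwright, 2012; Davenport et al., 2014). We treat the component in $T^\perp$ in this way.

**Descent cones.** Ruling out descent directions directly is also an established method (Tropp, 2015). The survey of Fuchs et al. (2021) notes that it is not clear how to apply it under incoherence constraints, and uses golfing for matrix completion.

Our new step is the normalization in Eq. (5) together with Lemma 1. They allow the two techniques above to give exact recovery. Lemma 2 is the classical symmetrization and contraction argument (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12), and Lemma 3 is a crude form of the classical moment method. We include proofs of both.

## 4 Conclusion

We proved exact recovery for clipped matrix completion by showing that a random sample detects a constraint violation in every descent direction. Clipping enters the bound only through $\rho_\infty+\rho_{\rm op}$. We leave open whether an equally short argument can avoid the joint coherence $\mu_1$.

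## Appendix A. Proofs of Theorems 1 and 2

### A.1 Proof of Theorem 1 from Theorem 2

*Proof.* The hypotheses give $\Delta>1/4$, so Theorem 2 applies and settles the case $p=1$. Let $p<1$ and $\mu=\max(\mu_1^2,\mu_0)$. We have $c_\rho\ge8/(1/4)^2=128$. Since $\gamma^2n=\mu_1^2rn/N$, we also have $\sigma^2\le4\mu rd/N$. Hence

$$
\frac{p\Delta^2}{12\sigma^2}\ge\frac{128\cdot18}{16\cdot12\cdot4}\log N=3\log N,
$$

and the bound in Eq. (2) is at most $e/N^2$. ∎

### A.2 Preliminary

We record two consequences of the definitions. First, for $a=(i,j)$,

$$
\|\mathcal P_TE_a\|_{\rm F}^2=1-(1-\|U_{i,\cdot}\|^2)(1-\|V_{j,\cdot}\|^2)\le\kappa .
\tag{3}
$$

Second, let $Z\in T$ and $\|Z\|_\infty\le1$. Since $\|Z\|_{\rm op}\le\sqrt N$ and $\sqrt r\mu_1=\gamma\sqrt N$,

$$
\|\mathcal P_T(\mathcal P^*Z-Z)\|_\infty\le\rho_\infty,\qquad \gamma\|\mathcal P^*Z-Z\|_{\rm op}\le\rho_{\rm op}.
\tag{4}
$$

We normalize perturbations using the following seminorm and set:

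$$
|H|_T=\max_{Z\in T,\ \|Z\|_\infty\le1}\langle Z,H\rangle,\qquad
K=\{H:\ |H|_T\le1,\ \|\mathcal P_{T^\perp}H\|_{\rm tr}\le\gamma\}.
\tag{5}
$$

The seminorm vanishes exactly on $T^\perp$, so $K$ is compact. Splitting $\langle X,H\rangle=\langle\mathcal P_TX,H\rangle+\langle X,\mathcal P_{T^\perp}H\rangle$ gives

$$
\langle X,H\rangle\le\|\mathcal P_TX\|_\infty+\gamma\|X\|_{\rm op}\qquad\text{for all }X\text{ and all }H\in K.
\tag{6}
$$

We will use Eq. (6) twice: once for the clipping and once for the sampling.

### A.3 Main lemma

Define the *violation* at index $a$ by

$$
\phi_a(h)=\begin{cases}|h|&\text{if }M_a<C,\\ \max\{-h,0\}&\text{if }M_a=C,\\ 0&\text{if }M_a>C.\end{cases}
$$

Checking the three cases gives the following properties.

- **(P1)** $\phi_a$ is 1-Lipschitz and positively homogeneous, and $0\le\phi_a(h)\le|h|$.
- **(P2)** If $M+H$ is feasible for Eq. (1), then $\phi_a(H_a)=0$ for all $a\in\Omega$.
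- **(P3)** If $|Z_a|\le1$, then $-(\mathcal P^*Z)_a\,h\le\phi_a(h)$ for all $h$.

The largest shortfall of the observed violation below its mean is

$$
S=\max_{H\in K}\sum_a(p-\omega_a)\,\phi_a(H_a).
$$

Note that $S\ge0$, because $0\in K$.

**Lemma 1 (Main lemma).** *If recovery fails, then $S\ge p\Delta$.*

*Proof.* Since $M$ is feasible, failure gives a feasible $M+H$ with $H\ne0$ and $\|M+H\|_{\rm tr}\le\|M\|_{\rm tr}$.

**(Normalizing $H$.)** Take a skinny singular value decomposition $\mathcal P_{T^\perp}H=\tilde U\tilde\Sigma\tilde V^\top$, empty if this matrix is zero. Since $U^\top\tilde U=0$ and $V^\top\tilde V=0$, the matrix $W=UV^\top+\tilde U\tilde V^\top$ has operator norm one. Thus

$$
\|M\|_{\rm tr}\ge\|M+H\|_{\rm tr}\ge\langle W,M+H\rangle=\|M\|_{\rm tr}+\langle UV^\top,H\rangle+\|\mathcal P_{T^\perp}H\|_{\rm tr}.
$$

As $UV^\top\in T$, it follows that

$$
\|\mathcal P_{T^\perp}H\|_{\rm tr}\le-\langle UV^\top,H\rangle\le\gamma|H|_T .
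$$

If $|H|_T$ were zero, both projections of $H$ would vanish. We may therefore rescale $H$ by a positive factor so that $|H|_T=1$. Then $H\in K$, and (P1) and (P2) give $\omega_a\phi_a(H_a)=0$ for all $a$.

**(Lower-bounding the violation.)** Choose $Z\in T$ with $\|Z\|_\infty\le1$ and $\langle Z,H\rangle=-1$. By (P3), Eq. (6), and Eq. (4),

$$
1=-\langle\mathcal P^*Z,H\rangle+\langle\mathcal P^*Z-Z,H\rangle\le\sum_a\phi_a(H_a)+\rho_\infty+\rho_{\rm op}.
$$

Hence $S\ge p\sum_a\phi_a(H_a)\ge p\Delta$. ∎

### A.4 The shortfall $S$ has small moments

Let $\varepsilon_a$ be independent uniform signs, independent of $\Omega$. Let $G$ be the matrix with entries $G_a=\varepsilon_a\omega_a$. Fix an integer $s\ge1$.

**Lemma 2 (Symmetrization and contraction).**

$$
\mathbb E\,S^{2s}\le\mathbb E\big(2\|\mathcal P_TG\|_\infty+2\gamma\|G\|_{\rm op}\big)^{2s}.
$$

*Proof.* The function $F(x)=\max\{x,0\}^{2s}$ is convex and nondecreasing. Throughout, $H$ and $H'$ range over $K$.

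**(Introducing signs.)** Let $\omega'$ be an independent copy of $\omega$. Then

$$
\mathbb EF(S)\le\mathbb EF\Big(\max_H\sum_a\varepsilon_a(\omega'_a-\omega_a)\phi_a(H_a)\Big)\le\mathbb EF\Big(\max_H\sum_a2G_a\phi_a(H_a)\Big).
$$

The first inequality uses Jensen's inequality with $p=\mathbb E\omega'_a$, and the fact that the differences $\omega'_a-\omega_a$ are independent and symmetric. For the second, bound the maximum by the sum of the maxima of its $\omega'$ part and its $\omega$ part. Each has the law of $\max_H\sum_aG_a\phi_a(H_a)$, and $F(x+y)\le\frac12F(2x)+\frac12F(2y)$.

**(Removing $\phi_a$.)** We replace $\phi_a(H_a)$ by $H_a$, one index at a time, and show that the last expectation never decreases. Condition on all variables except $\varepsilon_a$. If $\omega_a=0$, nothing changes. Otherwise, let $A(H)$ be the sum of the other terms, and put

$$
x_\pm=\max_H\{A(H)\pm2\phi_a(H_a)\},\qquad y_\pm=\max_H\{A(H)\pm2H_a\},\qquad y=\max\{y_+,y_-\}.
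$$

By (P1), we have $x_-\le x_+\le y$ and

$$
x_++x_-\le\max_{H,H'}\{A(H)+A(H')+2|H_a-H'_a|\}=y_++y_- .
$$

Convexity and then monotonicity give

$$
F(x_+)+F(x_-)\le F(y)+F(x_++x_--y)\le F(y_+)+F(y_-),
$$

which is the required comparison.

After all replacements, $\mathbb EF(S)\le\mathbb EF(2\max_H\langle G,H\rangle)$. Now apply Eq. (6). ∎

**Lemma 3 (Counting pairings).**

$$
\mathbb E\|\mathcal P_TG\|_\infty^{2s}\le N\big[s\kappa(p+s\kappa)\big]^s,\qquad
\mathbb E\|G\|_{\rm op}^{2s}\le N\big[s(np+s)\big]^s.
$$

*Proof.* The expectation $\mathbb E[G_{a_1}\cdots G_{a_{2s}}]$ is zero unless every index occurs an even number of times. In that case it equals $p^m$, where $m$ is the number of distinct indices.

Each such sequence is constant on the pairs of some partition of $\{1,\dots,2s\}$ into pairs. There are $1\cdot3\cdots(2s-1)\le s^s$ pairings, by the AM–GM inequality. The surviving terms in both expansions below are nonnegative. We may therefore bound the contribution of a fixed pairing and multiply by $s^s$.

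**(The infinity norm.)** Fix an index $b$. Then $(\mathcal P_TG)_b=\sum_ac_aG_a$, where $c_a=(\mathcal P_TE_b)_a=\langle\mathcal P_TE_b,\mathcal P_TE_a\rangle$. By Eq. (3), $\sum_ac_a^2\le\kappa$ and $c_a^2\le\kappa^2$.

Expand the $2s$-th moment, fix a pairing, and assign an index to each pair in turn. A new index $a$ has weight $pc_a^2$, and these weights sum to at most $p\kappa$. There are at most $s$ previously used indices, each of weight $c_a^2\le\kappa^2$. The pairing thus contributes at most $(p\kappa+s\kappa^2)^s$. Summing over the $N$ choices of $b$ proves the first bound.

**(The operator norm.)** We have $\|G\|_{\rm op}^{2s}\le\operatorname{tr}[(GG^\top)^s]$. View indices as edges of the complete bipartite graph on rows and columns. The trace is the sum of $G_{a_1}\cdots G_{a_{2s}}$ over closed walks of length $2s$ that start at a row.

Fix a pairing and one of the $n_1\le N$ starting rows, and build the walk step by step. At the earlier step of a pair, the walk takes either a new edge (at most $n$ choices, each of weight $p$) or a used edge (at most $s$ choices, each of weight $1$). At the later step, the edge is prescribed, so there is at most one choice, of weight $1$. The contribution is at most $(np+s)^s$. ∎

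### A.5 Proof of Theorem 2

*Proof.* If $p=1$, then $S=0$ and Lemma 1 excludes failure.

In general, let $s=\lfloor p\Delta^2/(12\sigma^2)\rfloor$. We may assume $s\ge1$, since otherwise the right side of Eq. (2) exceeds one. From $n^2\gamma^2\ge\|UV^\top\|_{\rm F}^2\ge1$ we get $1/n\le\gamma^2n\le\sigma^2$. Also $\kappa\le\sigma^2$ and $\Delta\le1$. Hence both $s\kappa$ and $s/n$ are at most $p/12$.

Lemmas 2 and 3 and Minkowski's inequality now give

$$
(\mathbb E\,S^{2s})^{1/(2s)}\le2N^{1/(2s)}\sqrt{\tfrac{13}{12}sp}\,\big(\sqrt\kappa+\gamma\sqrt n\big)=N^{1/(2s)}\sqrt{\tfrac{13}{3}sp}\;\sigma .
$$

By Lemma 1 and Markov's inequality,

$$
\mathbb P(\text{recovery fails})\le N\Big(\frac{13s\sigma^2}{3p\Delta^2}\Big)^s\le N\Big(\frac{13}{36}\Big)^s\le Ne^{-s}.
$$

Since $s\ge p\Delta^2/(12\sigma^2)-1$, this proves Eq. (2). ∎

## Appendix B. The original explicit constants

Theorem 3 of Teshima et al. (2018) is the detailed form of their guarantee. It assumes the same four bounds on the information loss as Theorem 1. For $N\ge2$, it takes $k_0=\lceil\log_2(2\sqrt2\sqrt{Nr})\rceil$ and any $\beta>1+\log2/\log N$. It requires that $p=1$, or that $p$ be at least each of a list of thresholds. That list includes

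$$
p^{\rm F}=\frac{8k_0\beta\kappa\log N}{(1/2-\rho_{\rm F})^2},\qquad
p^{\infty}=\frac{8k_0\beta\kappa\log N}{3(1/2-\rho_\infty)^2},\qquad
p^{\rm op,2}=\frac{8k_0\beta\gamma^2n\log d}{3(1/4-\rho_{\rm op})^2}.
$$

Its bound on the failure probability is

$$
k_0\big(e^{1/4}N^{-\beta}+2N^{1-\beta}+d^{1-\beta}\big)+2N^{1-\beta}.
$$

Theorem 2 gives a smaller bound.

**Corollary 1.** *Under these hypotheses, recovery fails with probability at most $d^{-\beta}$.*

*Proof.* Again $\Delta>1/4$, so we may assume $p<1$. Since $k_0\beta\log N\ge2\log2>1$, the inequality $p^{\rm F}<1$ gives $\kappa<1/32$. Since $\mu_0\ge1$, we have $2/\sqrt N\le d/N\le\kappa$. Therefore $d<N$, $\sqrt N>64$, and $k_0\ge8$.

The inequalities $p\ge p^\infty$ and $p\ge p^{\rm op,2}$ bound the two terms of $\sigma$:

$$
\sigma\le\Big(\frac34-\rho_\infty-\rho_{\rm op}\Big)\sqrt{\frac{3p}{8k_0\beta\log d}}\le\frac{3\Delta}{4}\sqrt{\frac{3p}{64\beta\log d}} .
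$$

Thus $p\Delta^2/(12\sigma^2)\ge\frac{256}{81}\beta\log d\ge3\beta\log d$. As $eN\le d^2$ and $\beta>1$, Eq. (2) bounds the failure probability by $d^{2-3\beta}\le d^{-\beta}$. ∎

## Appendix C. Floor effects and entrywise thresholds

Teshima et al. also allow each entry to be clipped to its own interval, with endpoints $\underline C_a<\overline C_a$. An observed value at an endpoint imposes the corresponding one-sided constraint, and any other observed value imposes an equality. Their operator $\mathcal P^*$ and the matching violations are as follows.

| Position of $M_a$ | $(\mathcal P^*Z)_a$ | $\phi_a(h)$ |
|---|---|---|
| $\underline C_a<M_a<\overline C_a$ | $Z_a$ | $\lvert h\rvert$ |
| $M_a=\overline C_a$ | $\max\{Z_a,0\}$ | $\max\{-h,0\}$ |
| $M_a=\underline C_a$ | $\min\{Z_a,0\}$ | $\max\{h,0\}$ |
| Otherwise | $0$ | $0$ |

Properties (P1)–(P3) hold in every row, and Eq. (4) holds when the information losses are defined using this $\mathcal P^*$. The proofs use no other facts about clipping. Hence Theorems 1 and 2 and Corollary 1 hold in this setting with the same constants.
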